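# Block-proximal methods with optimal acceleration under unknown spatial structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a block-proximal primal–dual method that is given no factors of strong convexity, no sizes of domains, no operator norms, and no step lengths. For partially strongly convex problems, it nevertheless reduces the duality gap as fast as any deterministic method that knows all of these data block by block. Counting applications of the coupling operator, the loss is an absolute constant, with no logarithm of the accuracy or of the number of blocks. The optimal rate is given by an explicit formula. It contains Valkonen's mixed $O(1/N^2)+O(1/N)$ rate as a special case, now for the full duality gap. The same method converges linearly if every block is strongly convex. The step lengths are found by Euclidean projections, which works because the admissible blockwise metrics form a convex set after taking square roots.

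## 1. Introduction

Our subject is the block-separable saddle-point problem

$$\min_{x\in X}\max_{y\in Y}\ G(x)+\langle Kx,y\rangle-F^*(y),\qquad G(x)=\sum_{j=1}^m G_j(x_j),\quad F^*(y)=\sum_{\ell=1}^n F^*_\ell(y_\ell). \tag{P}$$

Here $X$ and $Y$ are products of real Hilbert spaces, $K$ is bounded and linear, and all the functions are convex, proper, and lower semicontinuous. In imaging, a block may be a single pixel, and the amount of strong convexity may vary greatly between pixels.

The method of Chambolle and Pock [1] solves (P) at the rate $O(1/N)$, or $O(1/N^2)$ if $G$ is strongly convex. Diagonal step lengths were introduced in [2], and acceleration on a subspace in [3]. Valkonen [4] gave each block its own acceleration, and allowed random updates of both variables under a nesting condition.

His main result [4, Proposition 4.2] covers problems in which only some $G_j$ are strongly convex. If the remaining blocks stay bounded, it gives the rate $O(1/N^2)+O(1/N)$ for the strongly convex blocks, and for an ergodic gap measured against a fixed saddle point. The method must be given the factors of strong convexity, estimates on $K$, and several free parameters for each block. How to choose these parameters optimally is left open there.

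The later stochastic methods [5, 6], the multiblock method [7], and the accelerated method [8] also take problem constants as input. Line search [9] and auto-conditioning [10] dispense with $\|K\|$, but use scalar step lengths. The closest adaptive results are the per-coordinate methods of [11, 12]. For an operator with unknown diagonal smoothness $(\beta_j)$ on a set of known $\ell^\infty$ diameter $R_\infty$, [11] obtains the rate $O(R_\infty^2\sum_j\beta_j\log\beta_j/N)$. This bound does not benefit from strong convexity. One or two unknown constants can be found by a grid search, but a grid for one constant per block is exponentially large.

We show that none of the constants needs to be known. In Section 2, we attach a number $N_*(\varepsilon)$ to the operator $K$, the blockwise strong convexity, and the blockwise diameters. We also set up the iteration there, and in Section 3 we derive its step length rule.

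In Section 4, we prove that under the convexity assumptions of [4], the method reaches a full duality gap of $\varepsilon$ within $O(N_*(\varepsilon))$ iterations (Theorem 4.2). In Section 5, we prove that every deterministic method needs $\Omega(N_*(\varepsilon))$ applications of the operator, even if it knows all the constants (Theorem 5.1). Both bounds hold for every choice of the data, with absolute constants. We know of no earlier method with this property, even up to logarithmic factors.

Beyond proximal steps, our method uses function values and proximal steps of infinite length. The latter can be avoided (Remark 4.1). Each iteration also solves a convex problem in $m+n$ real unknowns, whose arithmetic cost the iteration count ignores. For sparse couplings this problem splits into projections in the plane, and the iteration count grows by at most the maximal degree of the coupling.

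Several ingredients are borrowed. The iteration is dual averaging [13] with an optimistic correction [14]. The use of the objective itself as the source of curvature appears in [15, 16]. Estimating a radius from the distance travelled follows [17], and restarting on the gap follows [18]. The projections are those of the relaxation method [19], and Lemma 3.1 is a form of the known convexity of scaled matrix norms [20]. The new step is to apply these last two ideas to the square roots of the blockwise weights.

## 2. A general method with anchored steps

### 2.1. Background

We write $u=(x,y)\in U:=X\times Y$, and number all blocks together as $u_1,\dots,u_M$, where $M:=m+n$. We set

$$f(u):=G(x)+F^*(y)=\sum_{j=1}^M f_j(u_j),\qquad Su:=(K^*y,-Kx).$$

The operator $S$ is skew-adjoint, with blocks $S_{j\ell}$. By a *blockwise application* of $S$ to $u$ we mean the computation of the terms $S_{j\ell}u_\ell$ that make up $Su$. For self-adjoint $H\geqslant0$, we write $\|u\|_H^2:=\langle Hu,u\rangle$.

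For each $j$, we fix a bounded self-adjoint $\Gamma_j\geqslant0$ and a number $R_j\in(0,\infty]$. We assume throughout that

$$f_j-\tfrac12\|\cdot\|^2_{\Gamma_j}\text{ is convex},\qquad \operatorname{diam}\operatorname{dom}f_j\leqslant R_j,\qquad \Gamma_j\text{ is boundedly invertible if }R_j=\infty. \tag{A}$$

With $\Gamma:=\operatorname{diag}(\Gamma_j)$, we call $(K,\Gamma,R)$ a *profile* of the problem. The method never uses $\Gamma$ or $R$, so its guarantees hold for all profiles at once.

A profile is *one-sided* if $\Gamma_j=0$ on all dual blocks. With $\Gamma_j=\gamma_jI$, this is the setting of [4, Proposition 4.2], with the bounds on the iterates enforced through the domains as in [4, Section 5].

By (A), the sum of $f_j$ and a continuous linear functional always has a minimiser. We call it a *best response*. For $u,u'\in\operatorname{dom}f$, we define

$$\mathcal G(u;u'):=f(u)-f(u')-\langle Su,u'\rangle,\qquad \mathcal G(u):=\max_{u'}\mathcal G(u;u').$$

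Thus $\mathcal G(u)$ is the full duality gap, and one best response per block evaluates it. Outside $\operatorname{dom}f$, we set $\mathcal G(u):=\infty$. A saddle point $\widehat u$ minimises $f+\langle S\widehat u,\cdot\rangle$, so

$$\tfrac12\|u-\widehat u\|_\Gamma^2\leqslant\mathcal G(u;\widehat u)\leqslant\mathcal G(u). \tag{2.1}$$

Hence $\mathcal G(u)$ controls both of the error measures used in [4].

### 2.2. The complexity of a profile

For $\mu\in[0,\infty)^M$, we set

$$H(\mu):=\Gamma+\operatorname{diag}(\mu_jI),\qquad c(\mu):=\sum_{j=1}^M\mu_jR_j^2,$$

with $0\cdot\infty=0$. We let $\kappa(\mu)$ be the least $\kappa\geqslant0$ such that

$$|\langle Kx,y\rangle|\leqslant\kappa\|x\|_{H(\mu)}\|y\|_{H(\mu)},\qquad(x\in X,\ y\in Y),$$

and put $\kappa(\mu):=\infty$ if there is none. When it is finite, the Cauchy–Schwarz inequality gives

$$|\langle Su,u'\rangle|\leqslant\kappa(\mu)\|u\|_{H(\mu)}\|u'\|_{H(\mu)}. \tag{2.2}$$

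**Definition 2.1.** The *complexity* of the profile at accuracy $\varepsilon>0$ is

$$N_*(\varepsilon):=\inf\{\kappa(\mu)\mid c(\mu)\leqslant\varepsilon\}.$$

In words, we may add curvature to the blocks at a total price of $\varepsilon$, and $N_*(\varepsilon)$ is the best condition number obtainable in this way. It is non-increasing, and finite by (A). Scaling $\mu$ shows for $t\geqslant1$ that

$$N_*(\varepsilon/t)\leqslant tN_*(\varepsilon),\qquad\text{and, for one-sided profiles,}\qquad N_*(t\varepsilon)\leqslant t^{-1/2}N_*(\varepsilon). \tag{2.3}$$

### 2.3. Structure of the iteration

The method runs in stages. Within a stage, block $j$ is pulled towards an anchor $u_j^0$. The strength of the pull is determined by a radius $r_j$ and a weight $w_j$. Quotients with denominator $r_j=0$ are read as zero.

---

**Algorithm 1** One stage

**Require:** $\bar u^0\in\operatorname{dom}f$ and an integer $T\geqslant1$.

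Put $L:=3T$ and $A_i:=T+i$. Let $u^0$ minimise $V_0:=A_0(f+\langle S\bar u^0,\cdot\rangle)$. Set $\delta^0:=0$, and $J_j^0:=r_j:=w_j:=0$ for all $j$. For $i=1,\dots,L$, do the following.

1. Form the separable function $V_i:=A_if+\langle S(A_{i-1}\bar u^{i-1}+u^{i-1}),\cdot\rangle=\sum_jV_{i,j}$.
2. For each $j$, find a minimiser $\widetilde u_j$ of $V_{i,j}$. If $\|\widetilde u_j-u_j^0\|>r_j$, set $r_j:=2\|\widetilde u_j-u_j^0\|$ and $w_j:=0$.
3. For each $j$, set $u_j^i:=\widetilde u_j$ if $w_j=0$. Otherwise set
$$u_j^i:=\arg\min_v\ V_{i,j}(v)+\frac{w_j^2}{2r_j^2}\|v-u_j^0\|^2.$$
4. Set $\bar u^i:=(A_{i-1}\bar u^{i-1}+u^i)/A_i$ and $\delta^i:=u^i-u^{i-1}$, as well as
$$J_j^i:=f_j(u_j^i)+f_j(u_j^{i-1})-2f_j\big(\tfrac12(u_j^i+u_j^{i-1})\big).$$
5. Update $w$, decreasing none of its entries, so that (C) below holds.

**Return** $\bar u^L$.

---

Step 3 is a proximal step on $f_j$ of length $A_ir_j^2/w_j^2$. The number $J_j^i$ records the curvature that block $j$ met on its last move. By (A),

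$$J_j^i\geqslant\tfrac14\|\delta_j^i\|_{\Gamma_j}^2. \tag{2.4}$$

On iteration $i$, using the current radii, we define

$$\phi_j(w):=\sqrt{TJ_j^i}+\frac{w_j}{2r_j}\|\delta_j^i\|,\qquad \psi_j(w):=\sqrt{TJ_j^{i-1}}+\frac{w_j}{2r_j}\|\delta_j^{i-1}\|.$$

The condition required in Step 5 is

$$|\langle S\delta^{i-1},\delta^i\rangle|\leqslant\frac14\sum_{j=1}^M\big(\phi_j(w)^2+\psi_j(w)^2\big). \tag{C}$$

### 2.4. Basic estimates on the duality gap

For the analysis, we let $u^{L+1}$ minimise $f+\langle S\bar u^L,\cdot\rangle$, and define $\delta^{L+1}$ and $J_j^{L+1}$ as in Step 4. We write $J^i:=\sum_jJ_j^i$.

**Lemma 2.1.** *The iterates of Algorithm 1 satisfy*

$$A_L\mathcal G(\bar u^L)\leqslant A_0\mathcal G(\bar u^0)-\sum_{i=0}^L\big[V_i(u^{i+1})-V_i(u^i)\big]-\sum_{i=0}^L\langle S\delta^i,\delta^{i+1}\rangle. \tag{2.5}$$

*Proof.* Put $E_i:=A_i(f+\langle S\bar u^i,\cdot\rangle)$. For $0\leqslant i\leqslant L$ we have $E_i=V_i+\langle S\delta^i,\cdot\rangle$. Therefore

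$$E_i(u^{i+1})-E_i(u^i)=V_i(u^{i+1})-V_i(u^i)+\langle S\delta^i,\delta^{i+1}\rangle.$$

Since $S$ is skew-adjoint, $E_{i+1}(u^{i+1})=E_i(u^{i+1})+f(u^{i+1})$ for $i<L$. The left-hand sides thus sum to

$$E_L(u^{L+1})-E_0(u^0)-\sum_{i=1}^Lf(u^i).$$

Here $E_L(u^{L+1})=A_L[f(\bar u^L)-\mathcal G(\bar u^L)]$ and $E_0(u^0)=A_0[f(\bar u^0)-\mathcal G(\bar u^0)]$. Jensen's inequality $A_Lf(\bar u^L)\leqslant A_0f(\bar u^0)+\sum_{i=1}^Lf(u^i)$ now gives (2.5). □

A *phase* of block $j$ is a maximal interval $P\subset\{0,\dots,L\}$ on which $r_j$, read at the end of each iteration, is constant. Iteration $0$ is the initialisation. We denote this radius by $r_{j,P}$, and the value of $w_j$ at the end of the last iteration of $P$ by $w_{j,P}$. The *penalty* of the stage is

$$Z:=\sum_{j=1}^M\sum_Pw_{j,P}^2.$$

**Theorem 2.1.** *Let $\mu\in[0,\infty)^M$ satisfy $8\kappa(\mu)\leqslant T$. Then*

$$4T\mathcal G(\bar u^L)\leqslant T\mathcal G(\bar u^0)+\tfrac72Z+\tfrac18Tc(\mu). \tag{2.6}$$

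*Proof.* We first fix a block $j$ and a phase $P=\{a,\dots,b\}$ with radius $r$. We drop the index $j$, and write $\varrho_i:=\|u^i-u^0\|$.

For $i\in P$, let $z_i$ be the value of $w^2$ at the end of iteration $i$. For $i<a$, let $z_i:=0$. Then $z_i$ is non-decreasing, and for each $i\in P$ the point $u^i$ minimises

$$V_i+\frac{z_{i-1}}{2r^2}\|\cdot-u^0\|^2. \tag{2.7}$$

By Step 2, a minimiser of $V_i$ lies within distance $r$ of $u^0$. It equals $u^i$ if the quadratic term in (2.7) vanishes. Otherwise we compare the values of (2.7) at the two points. In both cases,

$$\varrho_i\leqslant r,\qquad V_i(u^i)-\min V_i\leqslant\frac{z_{i-1}}{2r^2}(r^2-\varrho_i^2),\qquad(i\in P). \tag{2.8}$$

As the radii never decrease, it follows that $\|\delta^i\|\leqslant2r$ for all $i\leqslant b$.

*The first sum in (2.5).* Let $v^i:=\frac12(u^i+u^{i+1})$. The value of (2.7) at $v^i$ is at least its value at $u^i$. Its increase from $u^i$ to $u^{i+1}$ is therefore at least its second difference over $u^i,v^i,u^{i+1}$, which equals $A_iJ^{i+1}+z_{i-1}\|\delta^{i+1}\|^2/(4r^2)$. For $a\leqslant i<b$, using $z_{i-1}\leqslant z_i$, we obtain

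$$V_i(u^{i+1})-V_i(u^i)\geqslant TJ^{i+1}+\frac{z_{i-1}}{4r^2}\|\delta^{i+1}\|^2-\frac{z_i\varrho_{i+1}^2-z_{i-1}\varrho_i^2}{2r^2}.$$

For $i=b$, we instead use (2.8):

$$V_b(u^{b+1})-V_b(u^b)=A_bJ^{b+1}-2\big[V_b(u^b)-V_b(v^b)\big]\geqslant TJ^{b+1}-\frac{z_{b-1}}{r^2}(r^2-\varrho_b^2).$$

Summing these estimates yields

$$\sum_{i\in P}\big[V_i(u^{i+1})-V_i(u^i)\big]\geqslant T\sum_{i\in P}J^{i+1}+Q-z_b,\qquad Q:=\sum_{i\in P}\frac{z_{i-2}}{4r^2}\|\delta^i\|^2. \tag{2.9}$$

*The second sum in (2.5).* On iteration $i\in P$, $i\geqslant1$, the block contributes to the right-hand side of (C) at most

$$\frac T2(J^{i-1}+J^i)+\frac{z_i}{8r^2}\big(\|\delta^{i-1}\|^2+\|\delta^i\|^2\big).$$

Both moves have length at most $2r$. The last term is therefore at most

$$\frac{z_{i-3}}{8r^2}\|\delta^{i-1}\|^2+\frac{z_{i-2}}{8r^2}\|\delta^i\|^2+\frac{z_i-z_{i-3}}2+\frac{z_i-z_{i-2}}2.$$

Over the phase, these expressions sum to at most $Q+\frac52z_b$.

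*Conclusion.* We now sum over all blocks and phases. We insert (2.9) into (2.5), and use (C) for $i=1,\dots,L$. The terms $Q$ cancel. Since $A_L=4T$, we are left with

$$4T\mathcal G(\bar u^L)\leqslant T\mathcal G(\bar u^0)+\tfrac72Z-\tfrac T2J^L-TJ^{L+1}+|\langle S\delta^L,\delta^{L+1}\rangle|.$$

By (2.2), (2.4), and $\|\delta_j^i\|\leqslant R_j$, the last term is at most $2\kappa(\mu)(J^L+J^{L+1})+\kappa(\mu)c(\mu)$. As $\kappa(\mu)\leqslant T/8$, this proves (2.6). □

## 3. Blockwise weights and the penalty bound

It remains to satisfy (C) while keeping $Z$ of the order $Tc(\mu)$ for the best $\mu$, which is unknown.

### 3.1. A convex set of scalings

We call a set $\mathcal C\subset[0,\infty)^d$ *upward closed* if $\mathcal C+[0,\infty)^d\subset\mathcal C$. Products of real vectors are taken entrywise. For a real matrix $k$, we define

$$\mathcal C(k):=\Big\{(\phi,\psi)\geqslant0\ \Big|\ \Big|\sum_{j,\ell}k_{j\ell}p_jq_\ell\Big|\leqslant\|\phi p\|_2\|\psi q\|_2\text{ for all }p,q\Big\}.$$

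**Lemma 3.1.** *The set $\mathcal C(k)$ is closed, upward closed, and convex.*

*Proof.* The first two properties are immediate. Given them, it suffices to show that the midpoint of two strictly positive members $(\phi^1,\psi^1)$ and $(\phi^2,\psi^2)$ is a member.

Let $\Phi_t:=\operatorname{diag}\phi^t$ and $\Psi_t:=\operatorname{diag}\psi^t$. Membership means that $B_t:=\Phi_t^{-1}k\Psi_t^{-1}$ has norm at most one. Put

$$B:=(\Phi_1\Phi_2)^{-1/2}k(\Psi_1\Psi_2)^{-1/2},\qquad D:=(\Phi_1\Phi_2^{-1})^{1/2}.$$

Then $BB^\top=DB_1B_2^\top D^{-1}$. Hence $\|B\|^2$ is the spectral radius of $B_1B_2^\top$, which is at most one. This says that the entrywise geometric mean of the two points lies in $\mathcal C(k)$. Their arithmetic mean dominates it, and so also lies in $\mathcal C(k)$. □

### 3.2. The projection rule

We fix pairwise disjoint *patches* $I\times I'\subset\{1,\dots,M\}^2$ that cover all pairs $(j,\ell)$ with $S_{j\ell}\neq0$. We let $\Delta\geqslant1$ be such that each index belongs to $I$ for at most $\Delta$ patches, and to $I'$ for at most $\Delta$ patches.

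On iteration $i$, we compute the numbers

$$k_{j\ell}:=\langle S_{j\ell}\delta_\ell^{i-1},\delta_j^i\rangle.$$

We then carry out Step 5 by going through the patches once, in any order. For each patch, we replace $w$ by its Euclidean projection onto

$$\mathcal W_{I,I'}:=\Big\{w\in[0,\infty)^M\ \Big|\ \big((\phi_j(w))_{j\in I},(\psi_\ell(w))_{\ell\in I'}\big)\in\mathcal C\big(2\Delta\,k|_{I\times I'}\big)\Big\}. \tag{R-w}$$

The functions $\phi_j$ and $\psi_\ell$ are affine and non-decreasing. By Lemma 3.1, this set is therefore closed, upward closed, and convex. It contains all sufficiently large $w$, because $k_{j\ell}\neq0$ requires both $\delta_j^i\neq0$ and $\delta_\ell^{i-1}\neq0$. The projection is thus well defined.

**Example 3.1 (One patch).** The choice $I=I'=\{1,\dots,M\}$ is always allowed, and gives $\Delta=1$. The projection involves only real numbers that have already been computed.

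**Example 3.2 (One patch per non-zero block).** If the patches are single pairs $(j,\ell)$, then $\Delta$ is the largest number of blocks coupled to any one block. The constraint in (R-w) becomes $\phi_j(w)\psi_\ell(w)\geqslant2\Delta|k_{j\ell}|$. Projecting onto it changes only $w_j$ and $w_\ell$, and amounts to solving a quartic equation. For two-dimensional total variation with forward differences and pixelwise blocks, $\Delta=3$, and the cost of Step 5 is linear in the number of pixels.

### 3.3. Satisfaction of the coupling condition (C)

**Lemma 3.2.** *The rule (R-w) decreases no entry of $w$, and its result satisfies (C).*

*Proof.* Let $w'$ be the projection of $w$ onto one of the sets. The entrywise maximum of $w$ and $w'$ lies in the same set, and is no farther from $w$. By uniqueness of the projection, $w'\geqslant w$. Later projections therefore preserve earlier constraints, so the final $w$ lies in every $\mathcal W_{I,I'}$.

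We take $p$ and $q$ to be vectors of ones in the definition of $\mathcal C$. For each patch, this gives

$$\Big|\sum_{(j,\ell)\in I\times I'}k_{j\ell}\Big|\leqslant\frac1{4\Delta}\Big(\sum_{j\in I}\phi_j(w)^2+\sum_{\ell\in I'}\psi_\ell(w)^2\Big).$$

Since $\sum_{j,\ell}k_{j\ell}=\langle S\delta^{i-1},\delta^i\rangle$, summing over the patches proves (C). □

### 3.4. Satisfaction of the penalty bound

**Lemma 3.3.** *Suppose $8\Delta\kappa(\mu)\leqslant T$. Then the rule (R-w) gives $Z\leqslant\frac{64}3Tc(\mu)$.*

*Proof.* Consider iteration $i$, and put $w_j^*:=\sqrt{T\mu_j}\,r_j$ with the current radii. If $r_j=0$, the block has not moved. Thus (2.4) gives, for every $j$,

$$\phi_j(w^*)^2\geqslant\tfrac T4\|\delta_j^i\|_{H(\mu)}^2,\qquad\psi_j(w^*)^2\geqslant\tfrac T4\|\delta_j^{i-1}\|_{H(\mu)}^2.$$

Let $p$ and $q$ be supported on $I$ and $I'$, respectively. We apply (2.2) to the vectors with blocks $q_\ell\delta_\ell^{i-1}$ and $p_j\delta_j^i$, obtaining

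$$2\Delta\Big|\sum_{j,\ell}k_{j\ell}p_jq_\ell\Big|\leqslant\frac{8\Delta\kappa(\mu)}T\|\phi(w^*)p\|_2\|\psi(w^*)q\|_2.$$

Hence $w^*$ belongs to every set $\mathcal W_{I,I'}$ of this iteration. None of the projections increases $\|w-w^*\|_2$.

To account for changes of radius, we use one coordinate for each pair $(j,P)$ of a block and one of its phases. At any moment of the stage, define a vector $\mathbf w$ whose $(j,P)$ entry is

- zero, if $P$ has not begun;
- the current $w_j$, if $P$ is in progress;
- $w_{j,P}$, if $P$ is over.

Let $\mathbf w^*$ have the fixed entries $\sqrt{T\mu_j}\,r_{j,P}$. Step 2 leaves $\mathbf w$ unchanged, since a new phase starts with weight zero. Step 5 changes only the entries of phases in progress, and by the above does not increase $\|\mathbf w-\mathbf w^*\|_2$. Initially $\mathbf w=0$. At the end of the stage, therefore,

$$Z=\|\mathbf w\|_2^2\leqslant4\|\mathbf w^*\|_2^2=4T\sum_j\mu_j\sum_Pr_{j,P}^2.$$

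Each radius of block $j$ is at most $2R_j$, and more than twice its predecessor. Thus $\sum_Pr_{j,P}^2\leqslant\frac{16}3R_j^2$, and the claim follows. □

**Remark 3.1.** In the variables $w_j^2$, raising the weights resembles an online covering problem with linear cost. For general problems of that kind, a logarithmic loss is unavoidable [21]. We avoid it because, by Lemma 3.1, our constraints are convex in the square roots $w_j$, in which the cost is a squared Euclidean norm.

### 3.5. Summary so far

From now on, Algorithm 1 uses the rule (R-w).

**Proposition 3.1.** *If $8\Delta\kappa(\mu)\leqslant T$, then*

$$\mathcal G(\bar u^L)\leqslant\tfrac14\mathcal G(\bar u^0)+19c(\mu).$$

*In particular, if $g:=\mathcal G(\bar u^0)>0$ and $T>8\Delta N_*(g/76)$, then $\mathcal G(\bar u^L)\leqslant g/2$.*

*Proof.* Lemma 3.2 allows us to apply Theorem 2.1. We insert Lemma 3.3 into (2.6), and note that $\frac72\cdot\frac{64}3+\frac18<76$. For the second claim, Definition 2.1 provides $\mu$ with $c(\mu)\leqslant g/76$ and $8\Delta\kappa(\mu)\leqslant T$. □

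## 4. Convergence rates

### 4.1. The complete method

Only the stage length $T$ is left to choose, and we find it by doubling.

---

**Algorithm 2** Self-tuning block-proximal method

**Require:** $\bar u\in\operatorname{dom}f$.

Set $T:=1$. While $\mathcal G(\bar u)>0$, do the following.

1. Run Algorithm 1 from $\bar u$ with parameter $T$, and call the result $\bar u'$.
2. If $\mathcal G(\bar u')\leqslant\frac12\mathcal G(\bar u)$, set $\bar u:=\bar u'$. Otherwise set $T:=2T$.

---

We count all iterations of Algorithm 1, including those of failed stages. We write $\bar u_N$ for the point held by Algorithm 2 after $N$ iterations. Its gap is non-increasing in $N$.

A stage of $L$ iterations needs $L+1$ blockwise applications of $S$, namely to $u^0,\delta^1,\dots,\delta^L$. All other products are linear combinations of these and of $S\bar u^0$.

**Theorem 4.1.** *Assume (A). Let $g_0$ be the initial gap, let $0<\varepsilon<g_0$, and put $k_\varepsilon:=\lceil\log_2(g_0/\varepsilon)\rceil$. Then $\mathcal G(\bar u_N)\leqslant\varepsilon$ whenever*

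$$N\geqslant6k_\varepsilon+96\Delta\sum_{k=0}^{k_\varepsilon-1}N_*(2^k\varepsilon/76). \tag{4.1}$$

*Proof.* Consider a stage that starts at gap $g$. Either $T=1$, or an earlier stage with parameter $T/2$ failed at a gap of at least $g$. By Proposition 3.1 and the monotonicity of $N_*$, in both cases

$$T\leqslant1+16\Delta N_*(g/76). \tag{4.2}$$

In particular, only finitely many stages fail while the gap exceeds $\varepsilon$. The gap therefore eventually falls to $\varepsilon$ or below.

Number the successful stages backwards by $k=0,1,\dots$, starting with the one that achieves this. Stage $k$ starts at a gap greater than $2^k\varepsilon$, so $k\leqslant k_\varepsilon-1$. By (4.2), it takes at most $3+48\Delta N_*(2^k\varepsilon/76)$ iterations.

The parameters of the failed stages are distinct powers of two, all smaller than the parameter of stage $0$. Together, the failed stages thus take fewer iterations than stage $0$. Doubling the total for the successful stages gives (4.1). □

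### 4.2. Partial strong convexity

For one-sided profiles, the sum in (4.1) is geometric. We can also remove the dependence on $g_0$ by starting with two best responses. Given any $y'\in\operatorname{dom}F^*$, we take $\bar u=(\bar x,\bar y)$ with

$$\bar x\in\arg\min\big(G+\langle K^*y',\cdot\rangle\big),\qquad\bar y\in\arg\min\big(F^*-\langle K\bar x,\cdot\rangle\big). \tag{R-init}$$

This gives our main result. Recall that $\Delta=1$ is always available.

**Theorem 4.2.** *Start Algorithm 2 from (R-init). Then, for every one-sided profile satisfying (A) and every $\varepsilon>0$,*

$$\mathcal G(\bar u_N)\leqslant\varepsilon\qquad\text{whenever}\qquad N\geqslant340\,\Delta N_*(\varepsilon/76).$$

*In particular, $N\geqslant26000\,\Delta N_*(\varepsilon)$ suffices. Moreover, for every $N\geqslant1$,*

$$\mathcal G(\bar u_N)\leqslant76\inf\Big\{c(\mu)\ \Big|\ \kappa(\mu)\leqslant\frac N{340\Delta}\Big\}. \tag{4.3}$$

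*Proof.* Take $\mu$ with $c(\mu)\leqslant\varepsilon$ and $\kappa(\mu)<\infty$. Let $(x,y)\in\operatorname{dom}f$, and put $t:=\|\bar x-x\|_{H(\mu)}$. As the profile is one-sided, $\|\bar y-y'\|_{H(\mu)}^2\leqslant\varepsilon$. The two minimality properties in (R-init) give

$$\mathcal G(\bar u;(x,y))\leqslant\langle K(\bar x-x),\bar y-y'\rangle-\tfrac12\|\bar x-x\|_\Gamma^2\leqslant\kappa(\mu)t\sqrt\varepsilon-\tfrac12t^2+\tfrac12\varepsilon.$$

Maximising over $t$ and minimising over $\mu$, we get $g_0\leqslant\frac12(1+N_*(\varepsilon)^2)\varepsilon$.

If $g_0\leqslant\varepsilon$, the first claim is trivial. Otherwise

$$6k_\varepsilon\leqslant6\log_2(1+N_*(\varepsilon)^2)\leqslant9N_*(\varepsilon)\leqslant9N_*(\varepsilon/76).$$

By (2.3), the second term of (4.1) is at most $96(1-2^{-1/2})^{-1}\Delta N_*(\varepsilon/76)\leqslant328\Delta N_*(\varepsilon/76)$. Theorem 4.1 now proves the first claim, and (2.3) the second. To obtain (4.3), we apply the first claim to every $\varepsilon>76c(\mu)$. □

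Each choice of $\mu$ in (4.3) yields a rate, and a single run attains all of them. We record two. For clarity, we write $R'_\ell$ for the diameter bound of dual block $\ell$, and $K_{\ell j}$ for the blocks of $K$.

**Corollary 4.1.** *In Theorem 4.2, let $\Gamma_j=\gamma_jI$ on the primal blocks, and put $s:=N/(340\Delta)$.*

*(i) Split the primal blocks into two groups, with $\gamma_j\geqslant\gamma>0$ on the first. Write $K=(K_1,K_0)$ accordingly. Let $R_0^2$ be the sum of $R_j^2$ over the second group, and let $R_Y^2:=\sum_\ell(R'_\ell)^2$. Then*

$$\mathcal G(\bar u_N)\leqslant76\Big(\frac{\|K_1\|^2R_Y^2}{\gamma s^2}+\frac{2\|K_0\|R_0R_Y}s\Big).$$

*(ii) Let $d_j$ be the number of dual blocks coupled to primal block $j$. Then, with $1/0=\infty$,*

$$\mathcal G(\bar u_N)\leqslant76\sum_{K_{\ell j}\neq0}\min\Big\{\frac{d_j\|K_{\ell j}\|^2(R'_\ell)^2}{\gamma_js^2},\ \frac{2\|K_{\ell j}\|R_jR'_\ell}s\Big\}.$$

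*For any saddle point, both bounds also hold for $\frac12\sum_j\gamma_j\|\bar x_{N,j}-\widehat x_j\|^2$.*

*Proof.* We start with (ii). To each coupled pair we assign two numbers $(a_{\ell j},b_{\ell j})$. According to which term attains the minimum, we take

$$\Big(0,\ \frac{d_j\|K_{\ell j}\|^2}{\gamma_js^2}\Big)\qquad\text{or}\qquad\Big(\frac{\|K_{\ell j}\|R'_\ell}{sR_j},\ \frac{\|K_{\ell j}\|R_j}{sR'_\ell}\Big).$$

In both cases, $\|K_{\ell j}\|^2\leqslant s^2(\gamma_j/d_j+a_{\ell j})b_{\ell j}$. Let $\mu$ equal $\sum_\ell a_{\ell j}$ on primal block $j$, and $\sum_jb_{\ell j}$ on dual block $\ell$. The Cauchy–Schwarz inequality over the pairs gives $\kappa(\mu)\leqslant s$, and $c(\mu)$ is the sum in (ii). We conclude by (4.3).

For (i), we use the same construction, treating each primal group and the whole dual variable as single blocks. The final claim is (2.1). □

Part (i) is the mixed rate of [4], for the full gap and with nothing tuned. It becomes $O(1/N^2)$ when the second group is empty. Part (ii) can be much smaller.

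**Example 4.1 (One weak pixel).** Let $K=I$ on $\mathbb R^m$, with scalar blocks and all diameters equal to one. Suppose $\gamma_j\geqslant m$, except at one unknown pixel where $\gamma_j=0$. Example 3.2 has $\Delta=1$, and (ii) gives $\mathcal G(\bar u_N)=O(1/N)$ with an absolute constant. For comparison, the two-group bound (i) is of order $\sqrt m/N$. The unaccelerated bound of [1] and the per-coordinate bound of [11] are at least of order $m/N$.

**Example 4.2 (TV undimming).** Consider the undimming problem of [4, Section 5] on $m$ pixels, with values restricted to $[0,1]$. Here $\gamma_j$ is the squared value of the mask. Suppose that for some $\beta\in(0,1)$ and all $t>0$, at most $Cmt^\beta$ pixels have $\gamma_j\leqslant t$. Then

$$\frac1m\sum_j\min\Big\{\frac1{\gamma_js^2},\frac1s\Big\}\leqslant\frac Cs\int_0^1(st)^{-\beta}\,dt=\frac C{1-\beta}\,s^{-1-\beta}.$$

With the rule of Example 3.2, the gap per pixel is therefore $O(N^{-1-\beta})$, uniformly in the resolution. The method does not need $\beta$.

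### 4.3. Full primal–dual strong convexity

Since always $N_*(\varepsilon)\leqslant\kappa(0)$, Theorem 4.1 immediately gives a linear rate.

**Corollary 4.2.** *Suppose every $\Gamma_j$ is boundedly invertible; the domains may be unbounded. For $0<\varepsilon<g_0$, Algorithm 2 reaches $\mathcal G(\bar u_N)\leqslant\varepsilon$ within $(6+96\Delta\kappa(0))\lceil\log_2(g_0/\varepsilon)\rceil$ iterations.*

**Remark 4.1 (Finite steps and unbounded blocks).** Fix $u^\circ\in U$ and $\rho>0$, and run the method on $f^\rho:=f+\frac\rho2\|\cdot-u^\circ\|^2$. Every best response is then an ordinary proximal step on $f_j$. The gaps of the two problems satisfy

$$\mathcal G(u;u')\leqslant\mathcal G^\rho(u)+\tfrac\rho2\|u'-u^\circ\|^2.$$

Every profile of $f$ is also a profile of $f^\rho$. The counts of Theorem 4.2 thus hold however small $\rho$ is. If (A) fails for $f$, Corollary 4.2 still applies to $f^\rho$.

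### 4.4. Sampling patterns

Suppose, as in [4], that only a random set of blocks may be worked on at a time. Let these sets be independent and identically distributed, and let each block be included with probability at least $\pi>0$. We impose no nesting condition.

A stage consists of $L+2$ sweeps over the blocks, counting the computation of $u^0$ and of the final gap. The work on a block in one sweep depends only on earlier sweeps. We may therefore do it when the block is first drawn, and carry out Step 5 once every block has been drawn. This produces exactly the iterates of Algorithm 2.

**Corollary 4.3.** *In this implementation, a sweep takes on average at most $1+(1+\log M)/\pi$ draws. In the setting of Corollary 4.1(i), with $R_0<\infty$, the expected full gap after $N$ draws is $O(1/N^2)+O(1/N)$. The same holds for the expected squared error of the strongly convex blocks. The second term is absent if $K_0=0$.*

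*Proof.* The lengths of the sweeps are independent and identically distributed. Each exceeds $t$ with probability at most $\min\{1,Me^{-\pi t}\}$, and summing over $t\in\mathbb N$ bounds the mean.

By Chernoff's inequality, there is $a>0$ such that $N$ draws complete at least $\lfloor aN\rfloor$ sweeps, except with probability exponentially small in $N$. On the exceptional event, the gap is at most $g_0$. Otherwise Corollary 4.1 applies. □

This recovers the dependence on $N$ of the doubly-stochastic result of [4]. It does not show that sampling saves work.

## 5. A matching lower bound

We now fix any profile $(K,\Gamma,R)$ with $U$ finite-dimensional and all $R_j$ finite. As usual in lower bounds for first-order methods, we must let the dimension grow. We do so without changing the block structure.

**Definition 5.1.** The class $\mathcal P_d$ consists of the problems (P) on the block spaces $U_j\otimes\mathbb R^d$ whose operator is $K\otimes B$ with $\|B\|\leqslant1$, and which satisfy (A) with $\Gamma_j\otimes I$ and $R_j$.

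Tensoring with $B$ does not increase $\kappa(\mu)$. Theorems 4.1 and 4.2 therefore hold on $\mathcal P_d$ with the function $N_*$ of the original profile.

In the next theorem, a method may know the profile and all the functions $f_j$, and may perform any computation. It learns about $B$ only through blockwise applications of the operator. The chain construction and the adversarial choice of basis follow [22, 23].

**Theorem 5.1.** *Let $\varepsilon>0$ and $N\in\mathbb N$ satisfy $2(N+1)<N_*(\varepsilon)$. Then there is $d$ such that every deterministic method using at most $N$ blockwise applications returns, on some problem in $\mathcal P_d$, a point $u$ with $\mathcal G(u)\geqslant\varepsilon/8$.*

*Proof.* Put $\nu:=N+1$ and $s:=2\nu$. Let $\widehat K$ be the self-adjoint operator on $U$ with $\langle\widehat Ku,u\rangle=2\langle Kx,y\rangle$.

*A hard direction.* If $c(\mu)\leqslant\varepsilon$, then $\kappa(\mu)>s$. Hence $\langle Kx,y\rangle>s\|x\|_{H(\mu)}\|y\|_{H(\mu)}$ for some $x$ and $y$. Testing with $(tx,y/t)$ for suitable $t>0$ shows that $H(\mu)-\widehat K/s$ has a negative eigenvalue.

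We apply the minimax theorem to $\operatorname{tr}[W(H(\mu)-\widehat K/s)]$. Here $\mu\geqslant0$ ranges over $c(\mu)\leqslant\varepsilon$, and $W\geqslant0$ ranges over $\operatorname{tr}W=1$; both sets are compact and convex. We obtain a non-zero $W\geqslant0$ with

$$\frac1s\operatorname{tr}(W\widehat K)\geqslant\operatorname{tr}(W\Gamma)+\varepsilon\max_j\frac{\operatorname{tr}W_{jj}}{R_j^2}.$$

We rescale $W$ so that the maximum equals $1/4$. Writing $W$ as a sum of $d_1:=\dim U$ outer products, we collect the factors into a vector $(p,q)\in\widetilde U:=U\otimes\mathbb R^{d_1}$. Its $j$th block has norm at most $R_j/2$. With $\widetilde K:=K\otimes I$, and with $\Gamma$ extended in the same way,

$$\frac1{2\nu}\langle\widetilde Kp,q\rangle-\frac12\|(p,q)\|_\Gamma^2\geqslant\frac\varepsilon8. \tag{5.1}$$

*The problem.* Put $d_2:=\nu(\dim\widetilde U+1)$ and $d:=d_1d_2$. Let $e_1,\dots,e_\nu$ and $h_1,\dots,h_\nu$ be two orthonormal systems in $\mathbb R^{d_2}$, to be chosen below. With $h_{\nu+1}:=0$, define

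$$B':=\frac12\sum_{t=1}^\nu(h_t-h_{t+1})e_t^\top,\qquad\bar e:=\frac1{\sqrt\nu}\sum_{t=1}^\nu e_t,\qquad\bar h:=\frac1{\sqrt\nu}\sum_{t=1}^\nu h_t.$$

Then $\|B'\|\leqslant1$, $B'\bar e=h_1/(2\sqrt\nu)$, and $B'^\top\bar h=e_\nu/(2\sqrt\nu)$. We take the operator $\mathbf K:=\widetilde K\otimes B'$ and the function

$$f(x,y):=\tfrac12\|(x,y)\|_\Gamma^2+\langle v,y\rangle,\qquad v:=\frac{\widetilde Kp\otimes h_1}{2\sqrt\nu},$$

with block $j$ restricted to the ball of radius $R_j/2$ about the origin. This problem lies in $\mathcal P_d$. Of the two orthonormal systems, $f$ involves only $h_1$, which we fix in advance.

*The choice of basis.* We may assume that the method makes exactly $N$ queries, and we regard its output as query number $\nu$. The first $t$ queries lie in $\widetilde U\otimes E_t$ for increasing subspaces $E_t\subset\mathbb R^{d_2}$ of dimension at most $t\dim\widetilde U$.

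On receiving query $t$, we choose $e_t$ orthogonal to $E_t$ and to $e_1,\dots,e_{t-1}$. If $t<\nu$, we also choose $h_{t+1}$ orthogonal to $E_t$ and to $h_1,\dots,h_t$. The size of $d_2$ makes this possible.

All vectors chosen later are also orthogonal to $E_t$. The restrictions of $B'$ and $B'^\top$ to $E_t$ are thus already determined. We can therefore answer the query consistently with the final operator.

*The gap.* The output $u=(x,y)$ is orthogonal to $\widetilde U\otimes e_\nu$, and we may assume $u\in\operatorname{dom}f$. We test it against $x':=p\otimes\bar e$ and $y':=-q\otimes\bar h$, which are feasible. We have

$$\mathbf Kx'=v,\qquad\langle\mathbf Kx,y'\rangle=0,\qquad-\langle v,y'\rangle=\frac1{2\nu}\langle\widetilde Kp,q\rangle.$$

Consequently, by (5.1),

$$\mathcal G(u;(x',y'))=\frac12\|u\|_\Gamma^2-\frac12\|(p,q)\|_\Gamma^2+\frac1{2\nu}\langle\widetilde Kp,q\rangle\geqslant\frac\varepsilon8.\qquad\square$$

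**Corollary 5.1.** *Let the profile be one-sided, and let $N_*(\varepsilon)\geqslant32$. Consider the least number of blockwise applications with which a deterministic method guarantees $\mathcal G<\varepsilon$ on all the classes $\mathcal P_d$. This number lies between two absolute multiples of $N_*(\varepsilon)$. Algorithm 2 with one patch, started from (R-init), attains it up to an absolute factor without knowing the profile.*

*Proof.* By Theorem 5.1 and (2.3), the number is at least

$$\tfrac12N_*(8\varepsilon)-1\geqslant\tfrac1{16}N_*(\varepsilon)-1\geqslant\tfrac1{32}N_*(\varepsilon).$$

The upper bound follows from Theorem 4.2 at accuracy $\varepsilon/2$, together with (2.3) and the count of applications in Section 4.1. □

## Conclusions

For partially strongly convex problems, we have determined the best rate that spatial adaptation can give to a deterministic method. We have also shown that one method attains it without being told the spatial structure. In the sense of worst-case complexity, this answers the question in [4] of how to choose the blockwise parameters.

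Some questions remain. When dual blocks are also strongly convex, our upper and lower bounds can differ by the factor $\log(g_0/\varepsilon)$. For dense couplings, we do not know whether the projection of Example 3.1 can be replaced by a cheaper step without loss. Our lower bound does not cover randomised methods. Finally, we have not optimised the constants or tested the method numerically.
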